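# Revision in Diffusion Language Models Cannot Be Replaced by More Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion language model (DLM) that may revise its tokens can sample some distributions faster than one that may not. Jiang, Haghtalab and Chen proved this for $\mathsf{AC}^0$ models using parity, where the gap is now known to be two steps against $\Theta(\log n/\log\log n)$. We show that in general no number of steps closes the gap. We construct a distribution on $n$ bits that an $\mathsf{NC}^0$ DLM samples exactly, without chain of thought (CoT), in two steps with revision or in $O(1)$ steps with remasking. Every $\mathsf{AC}^0$ DLM with neither mechanism and a deterministic, possibly adaptive, unmasking policy is at total variation distance $1-2^{-n^{1-o(1)}}$ from this distribution. This holds for any number of steps, even with $n^{1-o(1)}$ CoT tokens. It also holds when the model may revise or remask $n^{1-o(1)}$ tokens over polynomially many steps. The lower bound is unconditional, and both budgets are optimal up to a factor $n^{o(1)}$.

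## 1 Introduction

Diffusion language models (DLMs) generate a sequence by filling masked positions, several at a time and in an order of their choosing. In the basic model every position is written once. *Revision* lets the model overwrite a token, and *remasking* lets it turn a token back into a mask.

Jiang, Haghtalab and Chen (2025) studied these mechanisms by modeling a decoding step as a constant-depth circuit. They showed that a uniform string of even parity can be sampled in two steps with revision and in $O(1)$ steps with remasking, while a write-once $\mathsf{AC}^0$ model needs $\omega(1)$ steps. Zhang et al. (2026) then showed that the write-once cost is exactly $\Theta(\log n/\log\log n)$. For parity, therefore, revision gives only a modest speedup. This leaves a basic question: *can a write-once model always catch up if it is given enough steps?*

We show that it cannot. Our example is the uniform distribution on the solutions of a system of quadratic equations over $\mathbb F_2$. Like parity, it has a two-step $\mathsf{NC}^0$ sampler with revision (Theorem 4.1) and an $O(1)$-step sampler with remasking (Theorem 4.2), both without chain of thought (CoT). However, the output of a write-once $\mathsf{AC}^0$ model has almost no overlap with it, regardless of the number of steps (Theorem 4.4 and Corollary 4.5).

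The same theorem shows that occasional corrections do not help. At any fixed circuit depth, there is such a distribution for which a polynomial-size model needs either $n/\mathrm{polylog}(n)$ CoT tokens or $n/\mathrm{polylog}(n)$ changes to tokens it has already written. Either $n$ CoT tokens or $n$ changes suffice. So the separation of Jiang, Haghtalab and Chen can be made nearly maximal in steps, error, CoT length and number of corrections at once.

The main obstacle is that a write-once model has memory. By choosing which positions to leave masked, it can record intermediate results, and over many steps it can compute functions outside $\mathsf{AC}^0$. We therefore cannot unroll it into a shallow circuit. Instead, we stop it when few masks remain and treat everything it has recorded as arbitrary advice. We then show that it must either have given up much of its remaining randomness or violate the equations.

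### 1.1 Related Work

**Revision and remasking.** The closest results concern the number of rounds. Zhang et al. (2026) prove their tight bound for the input–output pairs of every binary regular language outside $\mathsf{AC}^0$, and show that exact constant-round write-once sampling needs nearly linear CoT. They also prove an $\Omega(\log n)$ round bound for approximately sampling a word of $0^*1^*$. Arunachalam et al. (2026) rule out constant-round approximate sampling of a product of parity distributions with sublinear CoT and sublinearly many revisions, for a circuit class larger than $\mathsf{AC}^0$. We follow them in counting individual revision and remasking events. For the parity-based targets in these works, $O(\log n/\log\log n)$ rounds remove the need for both CoT and revision.

**Other limits on masked and sequential generation.** Wen et al. (2026) prove up to linear round lower bounds for adaptive policies with exact conditional probabilities, a setting in which $n$ rounds always suffice. Chen and Wang (2026) separate masked from uniform diffusion in a score-oracle model. Arnon et al. (2026) relate the hardness of sequential sampling to next-block pseudoentropy. The tension between validity and remaining randomness in our proof resembles inaccessible entropy (Haitner et al., 2009). We use no hardness assumption, and the sampler chooses its own order.

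**Techniques.** Sampling parity by telescoping sums goes back to Babai (1987) and Boppana and Lagarias (1987). Impagliazzo and Naor (1996) extended it to inner products; see also Viola (2012). The linear forms in our construction generate repeat–accumulate codes (Divsalar et al., 1998), whose distance is well studied (Bazzi et al., 2009). We prove the properties that we need. Removing advice by solving many instances at once is a known method (Nisan et al., 1999; Aaronson, 2005). The only circuit lower bound we use is due to Håstad (2014).

## 2 Preliminaries

**Notations.** Logarithms are in base two, and $[n]=\{1,\dots,n\}$. The vocabulary is $\{0,1\}=\mathbb F_2$, and $\mathrm M$ is the mask. For $S\subseteq[n]$, we write $\mathbb F_2^S$ for the vectors in $\mathbb F_2^n$ supported on $S$. Total variation distance is denoted by $\mathrm{TV}$. Throughout, $n$ is sufficiently large.

### 2.1 Diffusion Language Model

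We use the model of Jiang, Haghtalab and Chen with an empty prompt, and we allow its components to depend on the round. A DLM has $L=n+s$ positions, of which $[n]$ are output positions and the other $s$ are CoT positions. It starts from $\mathrm M^L$ and runs for $D$ rounds, also called steps. Round $j$ acts on the current state $\chi\in\{0,1,\mathrm M\}^L$ in two phases.

1. **Writing.** A deterministic policy selects a set $\mathcal F_j(\chi)\subseteq[L]$. Each selected position $i$ independently receives a bit drawn from the predictor $p_j^i(\cdot\mid\chi)$. Call the resulting state $\chi'$.
2. **Remasking.** A possibly randomized policy selects a set $\mathcal G_j(\chi')$, and these positions become $\mathrm M$.

No masks may remain at the end. A DLM is *write-once* if $\mathcal F_j$ selects only masked positions and $\mathcal G_j$ selects nothing. *Revision* drops the first restriction, and *remasking* drops the second.

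**Edits.** A *fill* changes a mask to a bit. An *edit* changes a bit to the other bit or to a mask. A write-once model makes no edits. Our lower bound allows both mechanisms together and counts the edits in a run.

### 2.2 Boolean Circuits

Circuits have NOT gates and unbounded fan-in AND and OR gates. NOT gates do not count toward depth. The class $\mathsf{AC}^0$ has constant depth and polynomial size, and it contains constant-depth, constant-precision Transformers (Li et al., 2024). In $\mathsf{NC}^0$, each output bit depends on $O(1)$ input bits.

**Circuit model for DLM.** The symbols $0,1,\mathrm M$ are encoded as $00,01,10$. Each of $\mathcal F_j$, $p_j^i$ and $\mathcal G_j$ is a circuit, and the last two have their own fresh random bits. A DLM has *depth $d$ and size $Z$* if all these circuits have depth at most $d$, the circuits of each round have at most $Z$ gates in total, and $L,D\le Z$.

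In the default model of Jiang, Haghtalab and Chen, the circuits do not depend on the round, except that the last round fills all remaining masks. For such a write-once model, bounding $D$ loses nothing. A round that selects no position freezes the state until the last round, so any $D>L+1$ gives the same output as $D=L+1$.

## 3 Two Layers of Parities Hide a Matrix–Vector Product

Our distribution consists of strings that encode matrices $A_\beta$ and vectors $v_\beta,w_\beta$ with $A_\beta v_\beta=w_\beta$. The encoding makes the matrices hard to read, and it leaves the vectors $v_\beta$ largely undetermined until few masks remain.

Let $g=\lceil\log n\rceil^3$. Call $t$ *admissible* if it is a multiple of $g$ and
$$n^{2/3}\le t\le n/\log^5 n .$$
Put $B=t/g$ and $K=12gt$. For $\beta\in[B]$, $j\in[g]$ and $k\in[12g]$, introduce three types of labels:

- the $K$ labels $A_{\beta,j,k}$;
- the $12t$ labels $v_{\beta,k}$;
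- the $t$ labels $w_{\beta,j}$.

A *labeling* $c$ assigns a label to every $i\in[n]$. The *class* of a label is the set of positions that receive it.

**Definition 1.** For $x\in\mathbb F_2^n$, let $y_i=x_i+\dots+x_n$. The value of a label $a$ is the linear form
$$a(x)=\sum_{i:\,c(i)=a}y_i .$$
These values form matrices $A_\beta(x)\in\mathbb F_2^{g\times12g}$ and vectors $v_\beta(x)\in\mathbb F_2^{12g}$ and $w_\beta(x)\in\mathbb F_2^{g}$. We write $A(x),v(x),w(x)$ for their concatenations over $\beta$. The distribution $\mathcal D_{n,t}$ is uniform on
$$X=\{x\in\mathbb F_2^n:\ A_\beta(x)\,v_\beta(x)=w_\beta(x)\text{ for all }\beta\in[B]\}.$$

The following lemma supplies the labeling.

**Lemma 3.1.** *There is an absolute constant $C_0$ with the following property. Let $t$ be admissible. Label the positions independently, each by choosing one of the three types uniformly and then a uniform label of that type. With probability $1-o(1)$:*

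1. *Every class has at least $12g$ elements if its label has type $w$, and at least one element otherwise.*
2. *For every nonzero $\lambda\in\mathbb F_2^K$, the linear form $\langle\lambda,A(x)\rangle$ involves more than $n/8$ variables.*
3. *For every $S\subseteq[n]$ with $|S|\ge C_0t\log n$, the restriction of $v$ to $\mathbb F_2^S$ has rank at least $11t$.*

*Proof.* **Class sizes.** Every class has expected size at least $n/(3K)=\Omega(\log^2n)$. Classes of type $w$ have expected size at least $(\log^5n)/3\ge24g$. Chernoff and union bounds give the first property.

**The matrix entries are long parities.** Fix $\lambda\ne0$ and extend it by zero to the other labels. The coefficient of $x_i$ in $\langle\lambda,A(x)\rangle$ is
$$\theta_i=\lambda_{c(1)}+\dots+\lambda_{c(i)}\pmod 2 .$$
This is a Markov chain that starts at $\theta_0=0$ and flips with probability $\mu=|\lambda|/(3K)$, where $|\lambda|$ is the Hamming weight.

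Let $\psi(0)=1$ and $\psi(1)=3/4$. Given $\theta_i$, the expectation of $\psi(\theta_{i+1})$ is $1-\mu/4$ if $\theta_i=0$, and $\frac34(1+\mu/3)$ if $\theta_i=1$. In both cases,
$$e^{-\mu\theta_i}\,\mathbb E[\psi(\theta_{i+1})\mid\theta_i]\le e^{-\mu/4}\,\psi(\theta_i).$$
Let $N$ be the number of $i\in[n]$ with $\theta_i=1$. Iterating the inequality gives $\mathbb E[e^{-\mu N}]\le\frac43e^{-\mu n/4}$, so $\Pr[N\le n/8]\le\frac43e^{-\mu n/8}$. The sum of this bound over all $\lambda\neq0$ is
$$\tfrac43\Big(\big(1+e^{-n/(24K)}\big)^K-1\Big)=o(1).$$

**Every large set has high rank.** Let $W_i\in\mathbb F_2^{12t}$ be the $i$-th column of the linear map $v$, and let $W_0=0$. The increments $W_i-W_{i-1}$ are independent. Each is a uniform unit vector with probability $1/3$, and zero otherwise.

Fix a subspace $V$ of dimension at most $11t$, and choose $t$ unit vectors that are independent modulo $V$. Call an increment *special* if it is one of these, which happens with probability $1/36$. A sum of three independent special increments lies in any given coset of $V$ with probability at most $3/t^2$, because at most $\max(3t,6)$ ordered triples have the same sum modulo $V$.

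Now consider the $\ell$ increments after time $i$. Condition on which of them are special, and on all their values except those of the first three special ones. This gives
$$\Pr[W_{i+\ell}\in V\mid c(1),\dots,c(i)]\le\Pr[\mathrm{Bin}(\ell,1/36)\le2]+3/t^2 .$$
The first term is summable in $\ell$, and $3n/t^2=o(1)$. Hence there is an absolute constant $\ell_0$ such that
$$\sum_{\ell=\ell_0}^{n-i}\Pr[W_{i+\ell}\in V\mid c(1),\dots,c(i)]\le\frac14. \tag{1}$$
This also holds when $V$ is determined by $c(1),\dots,c(i)$.

Consider sequences $0=i_0<i_1<\dots<i_k\le n$ whose gaps are all at least $\ell_0$. Let $r$ be the dimension of the span of $W_{i_1},\dots,W_{i_k}$. Give the sequence weight $(4n)^{-r}$ if $r\le11t$, and weight zero otherwise. Let $Y_k$ be the total weight of these sequences, so that $Y_0=1$.

Appending an index preserves the weight if its column lies in the current span. Otherwise it multiplies the weight by at most $1/(4n)$. By (1),
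$$\mathbb E[Y_{k+1}]\le\Big(\frac14+\frac n{4n}\Big)\mathbb E[Y_k]=\frac12\,\mathbb E[Y_k].$$
Take $k=\lceil12t\log(4n)\rceil$. By Markov's inequality, the probability that some sequence of this length has $r\le11t$ is at most $2^{-k}(4n)^{11t}=o(1)$. Every set of at least $\ell_0k$ positions contains such a sequence of indices, obtained by taking every $\ell_0$-th element. So $C_0=13\ell_0$ suffices. ∎

From now on, $\mathcal D_{n,t}$ refers to any fixed labeling with these three properties. We next parametrize $X$ by a local map.

**Lemma 3.2.** *There are a bijection $\Phi:\mathbb F_2^n\to\mathbb F_2^n$ and a set $J$ of $t$ positions such that $\Phi(\rho)\in X$ if and only if $\rho$ vanishes on $J$. Each output bit of $\Phi$ depends on at most eight input bits. In particular, $|X|=2^{n-t}$.*

*Proof.* For a label $a$ with class $i_1<\dots<i_q$, write $\rho[a]=\rho_{i_q}$. With the convention $\rho_{i_0}=0$, define
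$$y_{i_k}=\rho_{i_k}+\rho_{i_{k-1}}+\begin{cases}\rho[A_{\beta,j,k}]\,\rho[v_{\beta,k}]&\text{if }a=w_{\beta,j}\text{ and }k\le12g,\\0&\text{otherwise.}\end{cases} \tag{2}$$
Let $\Phi(\rho)=x$, where $x_i=y_i+y_{i+1}$ and $y_{n+1}=0$. Each $x_i$ depends on at most eight bits of $\rho$.

We have $y_i=x_i+\dots+x_n$, as in Definition 1. From $y$ we can recover $\rho$, first on the classes of types $A$ and $v$ and then on those of type $w$. Thus $\Phi$ is a bijection.

Summing (2) over a class gives $a(x)=\rho[a]$ for labels of types $A$ and $v$, and
$$w_{\beta,j}(x)=\rho[w_{\beta,j}]+\big(A_\beta(x)v_\beta(x)\big)_j .$$
So we take $J$ to consist of the last position of each class of type $w$. ∎

## 4 DLMs Cannot Trade Steps for Revision

### 4.1 Upper Bound

**Theorem 4.1.** *An $\mathsf{NC}^0$ DLM with revision and $L=n$ samples $\mathcal D_{n,t}$ exactly in two steps, with at most $n$ edits. A write-once $\mathsf{NC}^0$ DLM with $n$ CoT positions also samples it exactly in two steps.*

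*Proof.* The first step writes $\rho$, which is zero on $J$ and uniform elsewhere. The second step overwrites $\rho$ with $\Phi(\rho)$. Both steps are product distributions given the current state, and the output is uniform on $X$ by Lemma 3.2. The same circuits serve for both steps, since checking whether one position is masked identifies the step. The write-once model writes $\rho$ in the CoT positions instead. ∎

For remasking, we let the circuits depend on the step number, as in the corresponding theorem of Jiang, Haghtalab and Chen.

**Theorem 4.2.** *An $\mathsf{NC}^0$ DLM with remasking and $L=n$ samples $\mathcal D_{n,t}$ exactly in $O(1)$ steps.*

*Proof.* We write $\rho$ as before and apply $\Phi$ in place. A *pass* simultaneously replaces the bits in a fixed set of at most $n/3$ target positions by $\mathsf{NC}^0$ functions of the current string.

**Implementing a pass.** Give each target its own pair of helper positions outside the target set. In a remasking phase, mask every target. If its new value is $1$, also mask one of its helpers, according to
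$$00\mapsto0\mathrm M,\qquad01\mapsto\mathrm M1,\qquad11\mapsto1\mathrm M,\qquad10\mapsto\mathrm M0 .$$
The four patterns are distinct, so the next writing phase can restore the helpers. That phase also fills each target, writing $1$ exactly when one of its helpers is masked.

**Decomposing $\Phi$ into passes.** *Differencing* a list $a_1,\dots,a_q$ replaces every $a_k$ by $a_k+a_{k-1}$, where $a_0=0$. It can be done by three updates, each using the current values:

1. For $k\equiv2\pmod3$, add $a_{k-1}$ to $a_k$.
2. For $k\equiv1\pmod3$, add $a_{k-1}$ to $a_k$.
3. For $k\equiv0\pmod3$, add $a_{k-1}+a_{k-2}+a_{k-3}$ to $a_k$. This sum equals the original $a_{k-1}$.

Applied to disjoint lists, the third update has at most $n/3$ targets, so it is a pass. In the first two updates no target reads another target, so each can be split into four passes.

To compute $\Phi$, first difference the classes of type $w$. Next add the products in (2), which again splits into four passes. Then difference the remaining classes. Finally, difference the list of positions $n,n-1,\dots,1$. This takes $O(1)$ passes. ∎

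### 4.2 Lower Bound

We use the following form of the correlation bound for parity.

**Theorem 4.3 (Håstad, 2014).** *For every $h\geq 2$ there is $c_h>0$ such that the following holds. If $f:\{0,1\}^k\to\{0,1\}$ has a circuit of depth $h$ and size at most $W$, where $W\ge2$, then for uniform $x$,*
$$\big|\mathbb E[f(x)(-1)^{x_1+\dots+x_k}]\big|\le2^{-c_hk/(\log W)^{h-1}} .$$

Our main theorem says that runs with few edits almost never reach a set containing nearly all of $X$.

**Theorem 4.4.** *Fix $d$, let $n$ be sufficiently large in terms of $d$, and let $t$ be admissible. Consider a DLM of depth $d$ and size $Z$ with $s$ CoT positions, which may use both revision and remasking. Let $b\ge0$ be an integer, and suppose that*
$$t(\log Z)^{d+7}\le n\qquad\text{and}\qquad s+3b\log Z\le t .$$
*Then there is a set $E\subseteq X$ with $|E|\ge(1-2^{1-t})|X|$ such that*
$$\Pr[\text{the run makes at most $b$ edits and its output lies in }E]\le2^{-t/4}.$$
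*Consequently, the output distribution $Q$ satisfies*
$$\mathrm{TV}(Q,\mathcal D_{n,t})\ge\Pr[\text{the run makes at most $b$ edits}]-2^{-t/5}.$$

*Proof.* Set $m=\lceil C_0t\log n\rceil+t$, and note that $m=o(n)$.

**High-level idea.** We stop the model when $m$ masks remain. Apart from the visible output bits, its situation can then be described in $O(t\log^2n)$ bits. To cover much of $X$, it must still be able to produce many different valid outputs. In that case, we restart it $g$ times from the same point. The resulting outputs reveal $gt/2$ independent linear equations on the hidden matrices. This is more than the short description can supply, and Theorem 4.3 prevents the remaining rounds from supplying it either.

**Checkpoints.** Within a writing phase, reveal the draws at unmasked positions first, and then reveal the fills one at a time in increasing order. All draws still use the state at the start of the round, so the process is unchanged. The number of masks starts above $m$, ends at zero, and decreases only one at a time. Hence there is a first moment at which it equals $m$, and this moment directly follows a fill.

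The *checkpoint* $\sigma$ is the history of symbol changes, with their rounds and phases, up to that moment. We consider only checkpoints that have positive probability and contain at most $b$ edits.

Since the policies $\mathcal F_j$ are deterministic, a checkpoint is determined by its edits and by the sequence of bits written in its fills. An edit is specified by its round, its position, and whether it is a flip or a remasking. The number of fills is $L-m$ plus the number of remaskings. Thus the number of checkpoints is at most
$$(2LD+1)^b\,2^{L-m+b}\le2^{L-m}Z^{3b}\le2^{n-m+t}. \tag{3}$$

**Advice and continuations.** At a checkpoint, let $S$ be the set of $m$ masked positions, and let $S_0=S\cap[n]$. Then $|S_0|\ge m-s\ge C_0t\log n$. Let $z\in\mathbb F_2^{[n]\setminus S_0}$ be the output part of the state, with masks replaced by zeros.

Some positions $i\in S$ may be *pending*, meaning that they were selected in this round but are not yet filled. Given $\sigma$, they receive independent bits. Let $p_i$ be the probability that pending position $i$ receives $1$.

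The *advice* $\alpha$ of the checkpoint consists of the round number, the set $S$, the contents of the CoT positions, the pending positions, and their integers $\lfloor mp_i\rfloor$. Since $L\le2n$ and $\log Z\le t$, the number of possible advice strings is at most
$$Z\cdot L^m\cdot3^s\cdot(m+2)^m=2^{O(t\log^2n)} . \tag{4}$$

For an advice string $\alpha$ and *any* $z\in\mathbb F_2^{[n]\setminus S_0}$, define a *continuation* as follows. Form the state described by $(\alpha,z)$. Fill the pending positions independently, writing $1$ with probability
$$\tilde p_i=\frac{\lfloor mp_i\rfloor+1}{m+2}.$$
Then execute the remasking phase of this round and all later rounds. The continuation *fails* if it makes more than $b$ edits or ends with a mask. Let $R_{\alpha,z}(x)$ be the probability that it does not fail and outputs $x$.

We have $p_i\le(1+2/m)\tilde p_i$ and $1-p_i\le(1+2/m)(1-\tilde p_i)$. Also, $(1+2/m)^m<8$. So if $\sigma$ gives the pair $(\alpha,z)$, then
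$$\Pr[\text{at most $b$ edits and output }x\mid\sigma]\le8R_{\alpha,z}(x). \tag{5}$$

An output position outside $S_0$ can change only through an edit. Therefore every $x$ with $R_{\alpha,z}(x)>0$ lies in a coset
$$z+e+\mathbb F_2^{S_0}\quad\text{with }|e|\le b. \tag{6}$$
There are at most $(n+1)^b\le Z^{3b/2}\le2^{t/2}$ such cosets.

**Reduction to a claim.** Call $x$ *heavy* for $(\alpha,z)$ if $R_{\alpha,z}(x)>2^{3t-m}$, and *light* otherwise. Put $\delta=2^{-t/4-3}$. Call $(\alpha,z)$ *productive* if the light elements of $X$ have total $R_{\alpha,z}$-mass at least $\delta$.

> **Claim.** For every advice string $\alpha$, the pair $(\alpha,z)$ is productive for at most a $2^{-gt/5}$ fraction of $z\in\mathbb F_2^{[n]\setminus S_0}$.

Assume the claim for now. Obtain $E$ by removing two kinds of strings from $X$.

First, remove all strings that are heavy for the pair of some checkpoint. Each pair has at most $2^{m-3t}$ heavy strings. By (3), this removes at most $2^{n-2t}$ strings.

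Second, remove all strings with $R_{\alpha,z}(x)>0$ for some productive pair. By (4), (6) and the claim, their number is at most
$$2^{O(t\log^2n)}\cdot2^{n-gt/5}\cdot2^{t/2}\le2^{n-2t},$$
because $g\ge\log^3n$.

Since $|X|=2^{n-t}$, we have $|E|\ge(1-2^{1-t})|X|$. Now consider any checkpoint. If its pair is productive, then $R_{\alpha,z}(E)=0$. Otherwise $R_{\alpha,z}(E)<\delta$, because every element of $E$ is light for this pair. Averaging (5) over checkpoints gives the required bound $8\delta=2^{-t/4}$.

It follows that $Q(E)\le2^{-t/4}+\Pr[\text{more than $b$ edits}]$. Comparing this with $\mathcal D_{n,t}(E)\ge1-2^{1-t}$ gives the bound on total variation.

**Setup for the claim.** Fix $\alpha$, and run $g$ independent continuations from $(\alpha,z)$. Let $\omega$ collect their randomness, namely the pending bits and the random inputs of all the circuits. The distribution of $\omega$ does not depend on $z$.

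Say that $(z,\omega)$ *succeeds* if no continuation fails, the outputs $x^1,\dots,x^g$ all lie in $X$, and
$$\sum_{\beta\in[B]}\dim\mathrm{span}\{v_\beta(x^1),\dots,v_\beta(x^g)\}\ge t/2 . \tag{7}$$
We bound the probability of success from below for each productive $z$, and from above for each $\omega$.

**Productive pairs often succeed.** Let $V_1,\dots,V_B\subseteq\mathbb F_2^{12g}$ be subspaces of dimension at most $g$. Call $x$ *stale* if $v_\beta(x)\in V_\beta$ for at least $B/2$ indices $\beta$. The number of possible values of $v(x)$ for stale $x$ is at most
$$2^B\cdot2^{12t-11gB/2}\le2^{7t}.$$
By Lemma 3.1(3), the map $v$ takes each value at most $2^{m-11t}$ times on each coset in (6). Hence the stale light strings have total $R_{\alpha,z}$-mass at most
$$2^{t/2}\cdot2^{7t}\cdot2^{m-11t}\cdot2^{3t-m}=2^{-t/2}\le\delta/2 .$$
So a continuation from a productive pair returns, without failing, a non-stale element of $X$ with probability at least $\delta/2$.

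Apply this to the continuations in turn, taking $V_\beta$ to be the span of the earlier vectors $v_\beta(x^i)$. Each non-stale output increases the sum of the dimensions by at least $B/2$. After $g$ such outputs, (7) holds. Thus, for productive $(\alpha,z)$,
$$\Pr_\omega[(z,\omega)\text{ succeeds}]\ge(\delta/2)^g=2^{-gt/4-4g}. \tag{8}$$

**A transcript can be checked in constant depth.** Now fix $\omega$, and let $z$ be uniform. The *transcript* $\pi$ lists every symbol change in the $g$ continuations. For each change it records the round, phase, position, old symbol and new symbol.

Let $\Pi$ be the set of transcripts that occur for some $z$ with no continuation failing. Such a continuation has at most $b$ edits and $m+b$ fills, so it has at most $2m$ changes. Using $Z\ge n$, we get
$$|\Pi|\le(12Z^2+1)^{2mg}=2^{O(t\log^5Z)}. \tag{9}$$

For $\pi\in\Pi$, let $I_\pi(z)$ indicate that $z$ produces $\pi$. We construct a shallow circuit for $I_\pi$.

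The transcript specifies a claimed state before and after every phase. A position that has not yet changed holds its initial symbol, and any other position holds the last symbol written there in $\pi$. Thus each claimed symbol is a constant or a single variable $z_i$. The circuit makes two kinds of checks, all in parallel:

- Each old symbol listed in $\pi$ agrees with the claimed state.
- For each phase and position, applying the phase to the claimed state before it, with randomness $\omega$, gives the claimed symbol after it.

By induction over the phases, all checks pass exactly when $z$ produces $\pi$. Each check is a function of $O(1)$ bits, each of which is a variable or the output of a depth-$d$ circuit in $z$. Write each check as a constant-size CNF in those bits, and merge the top AND gates. The resulting circuit has depth at most $d+2$ and size $O(gDZ)\le Z^3$.

Let $\lambda\in\mathbb F_2^K$ be nonzero. By Lemma 3.1(2), the form $\langle\lambda,A(z)\rangle$ is a parity of at least $n/8-m\ge n/10$ variables of $z$. Fix the other variables, apply Theorem 4.3, and average. This gives
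$$\big|\mathbb E_z[I_\pi(z)(-1)^{\langle\lambda,A(z)\rangle}]\big|\le\varepsilon,\qquad\text{where }\varepsilon=2^{-c_{d+2}(n/10)/(3\log Z)^{d+1}}. \tag{10}$$
The hypothesis $t(\log Z)^{d+7}\le n$ gives $\varepsilon\le2^{-\Omega_d(t\log^6Z)}$. Together with (9), this yields
$$|\Pi|\,\varepsilon\le2^{-gt/2}. \tag{11}$$

**Success is rare for every fixed $\omega$.** A transcript $\pi\in\Pi$ determines the differences $u^i=x^i+z$, because it records both old and new symbols.

Fix candidate values $(v^\circ,w^\circ)$ for $(v(z),w(z))$. There are $2^{13t}$ choices. Suppose that $z$ has these values and produces $\pi$. Then the vectors
$$v_\beta^i:=v_\beta(x^i)=v_\beta^\circ+v_\beta(u^i)$$
depend only on $\pi$ and $v^\circ$. The conditions $x^i\in X$ become
$$A_\beta(z)\,v_\beta^i=w_\beta^\circ+w_\beta(u^i)+A_\beta(u^i)\,v_\beta^i\qquad(\beta\in[B],\ i\in[g]). \tag{12}$$

For fixed $(\pi,v^\circ,w^\circ)$, this is a fixed linear system in the $K$ entries of $A(z)$. Only triples for which (7) holds and the system is consistent can contribute to success. For such a triple, the rank of the system is
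$$r=g\sum_\beta\dim\mathrm{span}\{v_\beta^1,\dots,v_\beta^g\}\ge gt/2,$$
since different rows of the matrices involve disjoint sets of entries.

The indicator of (12) has the form
$$2^{-r}\sum_{\lambda\in\Lambda}\pm(-1)^{\langle\lambda,A(z)\rangle}$$
for an $r$-dimensional subspace $\Lambda\subseteq\mathbb F_2^K$. Separating the term $\lambda=0$ and applying (10) to the others, we obtain
$$\Pr_z[I_\pi(z)=1\text{ and (12) holds}]\le2^{-gt/2}\Pr_z[I_\pi(z)=1]+\varepsilon .$$
The events $I_\pi(z)=1$ are disjoint. Summing over $\pi$ and $(v^\circ,w^\circ)$ and using (11) gives
$$\Pr_z[(z,\omega)\text{ succeeds}]\le2^{13t}\big(2^{-gt/2}+|\Pi|\varepsilon\big)\le2^{13t+1-gt/2}. \tag{13}$$

Finally, average (13) over $\omega$ and compare with (8). The fraction of productive $z$ is at most
$$2^{13t+1+4g-gt/4}\le2^{-gt/5}.$$
This proves the claim and the theorem. ∎

Choosing $t$ gives the separations stated in the introduction.

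**Corollary 4.5.** *In each setting below, there is a family of distributions on $\{0,1\}^n$ that $\mathsf{NC}^0$ DLMs sample exactly without CoT, in two steps with revision and in $O(1)$ steps with remasking. For large $n$, every DLM of the stated kind with at most $\kappa$ CoT positions and at most $\kappa$ edits per run is at total variation distance at least $1-2^{-\kappa}$ from it.*

1. *Fixed depth $d$ and polynomial size, with $\kappa=n/(\log n)^{d+10}$.*
2. *All constant depths and polynomial sizes simultaneously, with $\kappa=n/(\log n)^{2+\log\log n}=n^{1-o(1)}$.*

*For write-once DLMs whose circuits do not depend on the round, the number of rounds is unrestricted.*

*Proof.* Let $t$ be $\kappa\log^2n$, rounded down to a multiple of $g$. This value is admissible. When $\log Z=O(\log n)$, both hypotheses of Theorem 4.4 hold for large $n$ with $s\le\kappa$ and $b=\lfloor\kappa\rfloor$, and $t/5\ge\kappa$. The samplers are those of Theorems 4.1 and 4.2. The last sentence follows from the reduction to $L+1$ rounds in Section 2.2. ∎

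*Remark (randomized policies).* Like the lower bounds of Jiang, Haghtalab and Chen and of Zhang et al., Theorem 4.4 assumes that $\mathcal F$ is deterministic. It extends to policies that use $k$ random bits in total, with $s+k$ in place of $s$, because an initial round can write those bits into CoT positions. Some restriction is necessary. A policy with $n$ random bits can compute $x=\Phi(\rho)$ itself, and have the zeros of $x$ filled in the first round and the ones in the second. The theorem does not cover uniformly random unmasking orders.

*Remark (stronger predictors).* The conditional probabilities of $\mathcal D_{n,t}$ are ratios of $\#\mathsf P$ functions of the labeling and the revealed bits. If $\#\mathsf P$ had nonuniform $\mathsf{TC}^0$ circuits, a write-once $\mathsf{TC}^0$ model could approximate $\mathcal D_{n,t}$ from left to right. Extending the theorem to $\mathsf{TC}^0$ would therefore prove a major circuit lower bound.

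## 5 Conclusion

For $\mathsf{AC}^0$ DLMs with deterministic unmasking, revision and remasking change which distributions can be sampled at all. Two local steps with revision produce a distribution that write-once decoding cannot approximate in any number of steps. Approximating it requires nearly linear CoT or nearly linearly many edits, and a linear amount of either is enough. Our labeling is chosen at random, and we leave a deterministic construction open. We also leave open whether the lower bound on CoT and edits can be raised from $n/\mathrm{polylog}(n)$ to $\Omega(n)$ for some distribution with a two-step sampler.
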